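# Depth Buys Every Weight Correlation: Mean-field Networks Realize All Covariances at the Parameter-Counting Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how large a mean-field Bayesian neural network must be to reproduce the mean and covariance of an arbitrary full-covariance $K\times K$ layer. For ReLU and Leaky ReLU networks, we show that the product matrix of the linearized function can have any mean and any positive definite covariance, exactly. This holds at every depth $L\ge4$ and width $w\ge K+1$ with $Lw^2\ge CK^4$, and at depth three with $O(K^4)$ parameters. In particular, $O(K^2)$ layers of width $K+1$ suffice. We further show that depth three and order $K^4$ parameters are necessary, and that the width $K+1$ cannot in general be lowered to $K$ at any depth.

## 1. Introduction

Variational inference in Bayesian neural networks usually treats the weights as independent. Farquhar, Smith & Gal (2020a) argued that this mean-field approximation costs little in deep models. They studied the matrix by which a piecewise-linear network acts near a given input. Their main theorem says that, with at least three weight layers, entries of this *product matrix* can have non-zero covariance even though the weights are independent.

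Non-zero covariance is much weaker than prescribed covariance. The same authors later obtained Kronecker-product covariances in linear networks, and left general covariances open (Farquhar et al., 2020b). They also noted a counting obstruction. A full covariance over a $K\times K$ matrix has order $K^4$ free entries, so a network of width about $K$ needs order $K^2$ layers to have any hope of matching it.

We prove that this count is also sufficient, with one additional unit per layer.

In §2 we state the result, which covers the trade-off from constant depth to width $K+1$. In §3 we explain how units that switch together create correlations that linear networks cannot, and how approximate moments can be made exact. In §4 we store $N$ Jacobian matrices in $O(N+K)$ layers of width $K+1$, and extend the result from moments to distributions. In §5 we give lower bounds. Complete proofs are in Appendix A.

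## 2. When Can Depth Replace Full Covariance?

Fix $K\ge3$, an input $x^*\in\mathbb R^K$, and an activation $\phi(t)=\max(t,\alpha t)$ with $0\le\alpha<1$. The case $\alpha=0$ is the ReLU. A network $f:\mathbb R^K\to\mathbb R^K$ of depth $L$ is given by
$$h_0=x,\qquad h_l=\phi(W_lh_{l-1}+\beta_l)\quad(1\le l<L),\qquad f(x)=W_Lh_{L-1}+\beta_L .$$
It has *width* $w$ if every hidden layer has $w$ units. Its product matrix at $x^*$ is
$$P=W_LD_{L-1}W_{L-1}\cdots D_1W_1. \tag{1}$$
Here $D_l$ is diagonal, with entry $1$ where the pre-activation at $x^*$ is positive and $\alpha$ elsewhere. We call any choice of such diagonal matrices a *pattern*.

A *mean-field distribution* makes all weights and biases independent Gaussians with strictly positive variances. Under such a distribution, $P$ is almost surely the Jacobian of $f$ at $x^*$. We identify $K\times K$ matrices with vectors in $\mathbb R^d$, where $d=K^2$, and write $|\cdot|$ for the Euclidean norm.

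Call an architecture **complete** if, for every $M\in\mathbb R^d$ and every positive definite $d\times d$ matrix $\Sigma$, some mean-field distribution on it gives
$$\mathbb E P=M,\qquad \operatorname{Cov}(P)=\Sigma. \tag{2}$$
One architecture must serve all targets, however ill-conditioned.

**Theorem 1.** *Let $C=21000$. The following architectures are complete:*

*(a) any depth $L\ge4$ and width $w\ge K+1$ with $Lw^2\ge CK^4$;*

*(b) depth $3$ with hidden widths $K+1$ and $2(K+1)(K^2+1)$, which has $O(K^4)$ parameters.*

*Moreover, given $R>|x^*|$ and $\varepsilon>0$, the distribution satisfying (2) can be chosen so that*
$$\Pr\big(|f(x)-Px|\le\varepsilon\ \text{ for all }|x|\le R\big)\ge1-\varepsilon. \tag{3}$$

By (3), the network acts as a random linear layer with the prescribed moments on as large a ball as we wish. We have not optimized $C$. At width $K+1$, the proof needs only $L\ge250K^2$.

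## 3. Emergence of Arbitrary Covariance from Shared Activations

### 3.1. A Simple Illustration

Multiplying mean-field matrices does not suffice. Consider a linear network, with $P=WP'$ and $W$ its last layer. Let $W$ have means $\mu_{ai}$ and variances $\sigma_{ai}^2$. The covariance recursion of Farquhar et al. (2020a) can be written as
$$\operatorname{Cov}(P_{ab},P_{a'b'})=\sum_{i,j}\mu_{ai}\mu_{a'j}\operatorname{Cov}(P'_{ib},P'_{jb'})+\delta_{aa'}\sum_i\sigma_{ai}^2\,\mathbb E[P'_{ib}P'_{ib'}].$$
By induction this is symmetric in $b$ and $b'$. Every linear network therefore obeys
$$\operatorname{Cov}(P_{11},P_{22})=\operatorname{Cov}(P_{12},P_{21}). \tag{4}$$

Activations remove this constraint. Write $s_+=\max(s,0)$, and let $\mathbf 1$ be the all-ones vector. If $y\in\mathbb R^K$ and the scalar $h$ satisfies $|h|>\max_i|y_i|$, then
$$1_{\{h>0\}}\,y=(y+h\mathbf 1)_+-h_+\mathbf 1 . \tag{5}$$
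Taking $h$ to be a large multiple of one noisy bias $u\sim\mathcal N(0,1)$ switches $K$ units together. The product matrix is then close to $1_{\{u>0\}}I$, for which the two sides of (4) are $1/4$ and $0$.

More generally, we let $u$ choose among $K^2+1$ matrices. The uniform distribution on the vertices of a suitable simplex has any prescribed mean and positive definite covariance, and listing the vertices takes order $K^4$ numbers.

### 3.2. From Switching to Exact Moments

Switching fails when $u$ is near a threshold, and all the other parameters must also have positive variance. The next lemma corrects both errors without enlarging the network.

Let $u$ be a standard Gaussian vector. Let $z(u)\in\mathbb R^d$ be bounded, with mean zero and identity covariance. For $\omega=(M',\Sigma')$ put
$$Y_\omega(u)=M'+\Sigma'^{1/2}z(u).$$
Fix $\omega_0=(M,\Sigma)$, $R>|x^*|$ and $\varepsilon>0$. Let $\mathcal B$ be a closed ball centred at $\omega_0$ in the space of pairs with $\Sigma'$ symmetric, small enough that every $\Sigma'$ in it is positive definite.

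**Lemma 1.** *Fix an architecture. Suppose that for each $\delta\in(0,1)$ there are a compact set $U_\delta$ with $\Pr(u\in U_\delta)\ge1-\delta$ and parameters $\theta_\delta(\omega)$, continuous in $\omega\in\mathcal B$. Suppose that the following hold when the coordinates of $u$ are added to distinct biases.*

*(S1) For $u\in U_\delta$ and $|x|\le R$, no pre-activation vanishes, and $f(x)=Y_\omega(u)x+f(0)$ with $|f(0)|\le\varepsilon/2$.*

*(S2) The products (1) are bounded uniformly over all patterns, all $\delta$ and all $\omega$.*

*Then some mean-field distribution satisfies (2), (3) and $\mathbb E|P-Y_{\omega_0}(u)|^2\le\varepsilon^2$.*

**Proof Sketch.** Add a little noise to every parameter. The map from the intended moments $\omega$ to the actual moments is then continuous and close to the identity, so by Brouwer's theorem it takes the value $\omega_0$. See Appendix A.1.

## 4. Extending to Narrow Networks

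A wide network can keep a copy of its input and add up terms of the form (5). At width $K+1$ there is no room for a copy, so matrices must be applied in place. A ReLU layer of that width can also switch off at most one unit before the Jacobian loses rank. Treating the matrices one at a time, by rank-one updates, would take order $K^3$ layers. We save a factor of $K$ by letting each layer serve order $K$ matrices at once.

Call a matrix *regular* if all its leading principal minors are non-zero. Let $e_i$ denote the standard basis vectors.

**Lemma 2.** *Let $A_1,\dots,A_N$ be regular $K\times K$ matrices. There is a deterministic network $g$ of width $K+1$, with at most $202N+66K$ hidden layers, such that for every $j$ no pre-activation vanishes at the point $je_1$ and*
$$g(je_1+\xi)=A_j\xi\quad\text{for all small }\xi .$$
*For $(A_j')$ near $(A_j)$, the parameters of $g$ can be varied continuously so that the Jacobian at each $je_1$ becomes $A_j'$.*

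**Proof Sketch.** Each $A_j$ is a product of nine matrices, each of which leaves about a third of the coordinates untouched. Those idle coordinates serve as private scratch space for $\lfloor K/3\rfloor$ of the points. All these points can then receive their own rank-one updates in the same three layers. See Appendix A.2.

Appendix A.3 deduces Theorem 1. The distribution of $P$ constructed there is close to one with finite support. Further depth lets us choose the distribution too. We write $\mathcal W_2$ for the quadratic Wasserstein distance.

**Theorem 2.** *Let $\varepsilon\in(0,1]$. In addition to (2) and (3), we can arrange either of the following.*

*(a) At width $7K$ and depth $O(K^2\log(K/\varepsilon))$, with an absolute implied constant, the law of $\Sigma^{-1/2}(P-M)$ is within $\mathcal W_2$ distance $\varepsilon$ of $\mathcal N(0,I_d)$.*

*(b) Given any law $\nu$ with mean $M$ and covariance $\Sigma$, at width $K+1$ and sufficiently large depth the law of $P$ is within $\mathcal W_2$ distance $\varepsilon$ of $\nu$.*

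Approximating a full-covariance Gaussian layer thus costs at most a logarithmic factor more than matching its moments. The proof is in Appendix A.4.

## 5. Lower Bounds on Depth, Size and Width

**Theorem 3.** *Every complete architecture has the following properties.*

*(a) Its depth is at least $3$.*

*(b) It has more than $K^4/4$ weights and biases. If it has width $w$, then $Lw^2>3K^4/16$.*

*(c) Every hidden layer has at least $K$ units. If $\alpha=0$ and $K$ is even, or if $\alpha>0$ and $K$ is odd, then some hidden layer has at least $K+1$ units.*

**Proof Sketch.** At depth two, (4) survives the activations. Part (b) makes the parameter count rigorous. For (c), we ask $P$ to concentrate near a line in the direction of an orthogonal matrix. Each weight moves $P$ only in rank-one directions, so the variance along the line must come from changes of pattern. At width $K$, the determinant rules out the required patterns. See Appendix A.5.

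## 6. Prior Work

The closest results are those of Farquhar et al. (2020a,b). The product matrix, the role of depth three and the parameter count behind Theorem 3(b) come from their work. They prove that covariances can be non-zero, and that three linear layers with deterministic outer factors give matrix-variate Gaussians. Toure & Stephens (2026) compute the covariance of a product of two mean-field factors. Identity (4) is an instance of invariance under partial transposition, the operation used in the entanglement test of Peres (1996). Song & Hero (2023) connect entanglement with covariance modelling.

Foong et al. (2020) show that mean-field networks with two hidden layers approximate arbitrary predictive mean and variance functions. Farquhar et al. (2020b) treat predictive distributions at individual inputs. These results are approximate and allow unbounded width. Theorem 1 is exact, prescribes the covariance between all pairs of entries, and has optimal size.

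Our constructions borrow several devices. Yang, Li & Wang (2022) turn scalar noise into a distribution on order $w^2L/d$ points of $\mathbb R^d$, for $w\ge7d+1$. We use their idea of selecting an atom by thresholding the noise. Their atoms are outputs, and with $d=K^2$ their width is of order $K^2$. Our atoms must be Jacobians, at widths down to $K+1$. The two-level indexing in our wide construction follows work on memorization (Huang, 2003; Yun et al., 2019), and (5) is a vector form of a device in Bubeck et al. (2020). Carrying values through units with large biases is standard for narrow networks (Hanin & Sellke, 2017; Kidger & Lyons, 2020). Writing to scratch space and then erasing it comes from reversible computation (Bennett, 1973). Theorem 2(a) uses bit extraction (Bartlett et al., 1998). To our knowledge, the parallel construction of Lemma 2 and the obstruction at width $K$ are new.

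## 7. Consequences and Discussion

For the first two moments of a layer, depth can replace weight correlations entirely, at a constant-factor cost in parameters. The activation is essential: by (4), no linear network is complete, whereas any Leaky ReLU slope below one suffices.

These results concern what the mean-field family contains. Our distributions use biases, large means and many small variances, so they may be far from a standard prior in KL divergence. We do not claim that maximizing the evidence lower bound finds them.

Two boundary cases remain open. We do not know whether width $K$ can be complete for the parities not covered by Theorem 3(c). At depth three the optimal parameter count has order $K^4$, but if the two hidden widths must be equal, we only place the least width between orders $K^2$ and $K^3$.

## A. Proofs

We use the following conventions and facts throughout.

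**Layers.** A *layer* means a hidden layer with arbitrary affine maps before and after it. Adjacent affine maps merge under composition. A unit with a large positive bias, subtracted afterwards, *carries* a bounded quantity unchanged. We can therefore pad any construction with extra layers. We can also pad it with idle units that have zero weights and bias $1$. Two units compute a positive part, since
$$s_+=\frac{\phi(s)+\alpha\phi(-s)}{1-\alpha^2}. \tag{6}$$

**Control units.** In each application of Lemma 1, certain *control units* compute functions of $u$ alone and receive non-zero weights only from one another. Expand (1) as a sum over paths from input to output. Whatever the pattern, every path through a control unit contributes zero. Hence (S2) holds whenever $\delta$ affects only biases and weights leaving control units.

**Smoothness.** The matrix $P$ is a measurable function of the parameters with polynomial growth. By differentiating the Gaussian density under the integral, $(\mathbb EP,\operatorname{Cov}P)$ is a smooth function of the means and the positive variances.

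### A.1. Proof of Lemma 1

Shrink $\mathcal B$ so that $\|Y_\omega-Y_{\omega_0}\|_{L^2}\le\varepsilon/2$ on it. Add $\sigma G$ to the parameter vector, where $0<\sigma\le1$ and $G$ is standard Gaussian and independent of $u$. This gives a mean-field distribution with means $\theta_\delta(\omega)$ and variances $\sigma^2$ or $1+\sigma^2$.

By (S1), the unperturbed pre-activations are bounded away from zero on the compact set $\mathcal B\times U_\delta\times\{|x|\le R\}$. So there is $r_\delta>0$ such that perturbations of norm at most $r_\delta$ preserve all their signs and keep $|f(0)|\le\varepsilon$. Let
$$\Omega=\{u\in U_\delta,\ \sigma|G|\le r_\delta\}.$$
For small $\sigma$ we have $\Pr(\Omega)\ge1-2\delta$. On $\Omega$ the pattern is constant over the ball $|x|\le R$, so $f(x)=Px+f(0)$ there. This gives (3) once $2\delta\le\varepsilon$.

For any fixed pattern, the perturbation changes (1) by at most $C_\delta\sigma(1+|G|)^L$, uniformly in $\omega$. On $\Omega$, the unperturbed product for the realized pattern is $Y_\omega(u)$. Off $\Omega$, it is bounded by (S2). Thus, for a constant $B$ independent of $\delta$,
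$$\sup_{\omega\in\mathcal B}\|P-Y_\omega\|_{L^2}\le B\sqrt{2\delta}+C'_\delta\,\sigma. \tag{7}$$

Let $F(\omega)=(\mathbb EP,\operatorname{Cov}P)$. This map is continuous. The variables $Y_\omega$ are uniformly bounded and have moments exactly $\omega$. Choosing first $\delta$ and then $\sigma$ small, we can make (7) at most $\varepsilon/2$, and make $\sup_{\mathcal B}|F(\omega)-\omega|$ at most the radius of $\mathcal B$. The map
$$\omega\mapsto\omega_0+\omega-F(\omega)$$
then sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $F(\omega)=\omega_0$. This is (2), and the $L^2$ bound follows from the triangle inequality. ∎

### A.2. Proof of Lemma 2

#### A.2.1. Adding a Piecewise-Linear Function

**Lemma 3.** *Let $\gamma:\mathbb R\to\mathbb R^K$ be continuous and piecewise linear, with knots $t_1<\dots<t_k$. On any bounded set, $(x,u)\mapsto x+\gamma(u)$ is computed by $k$ layers of width $K+1$. Pre-activations vanish only when $u$ is a knot.*

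**Proof.** Put $y_1=\phi(u-t_1)$ and $y_i=\phi(y_{i-1}+t_{i-1}-t_i)$. By induction, $y_i=u-t_i$ for $u\ge t_i$, and $y_i\le0$ for $u\le t_i$. The pre-activation of $y_i$ therefore vanishes only at $t_i$.

The knots of $y_i$ lie among $t_1,\dots,t_i$, and its slope jumps by $1-\alpha\neq0$ at $t_i$. Matching the slope jumps of $\gamma$ is thus a non-singular triangular system. Hence $\gamma=c+c_0u+\sum_ic_iy_i$ for some vectors $c,c_0,\dots,c_k$.

Layer $i$ computes $y_i$ in one unit and carries $x+c+c_0u+\sum_{i'<i}c_{i'}y_{i'}$ in the other $K$. The final affine map adds $c_ky_k$. ∎

This lets us *move* points. Given finitely many distinct points of $\mathbb R^K$, choose a linear functional $\ell$ that is injective on them, and set $u=\ell(x)$. Let $\gamma$ be a sum of $m$ narrow trapezoidal bumps. Then $4m$ layers send any $m$ of the points to arbitrary destinations and fix the rest. Near each point the map is a translation, and no pre-activation vanishes.

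#### A.2.2. Applying Many Matrices at Once

**Lemma 4.** *Let $J\subset\{1,\dots,K\}$. From a finite set of distinct points in $\mathbb R^K$, select $|J|$ points and label them $p_j$, $j\in J$. Let each $E_j$ be a regular matrix that agrees with the identity in all rows and columns indexed by $J$.*

*There are $4|J|+3K+3$ layers of width $K+1$ whose composition has Jacobian $E_j$ at $p_j$ and Jacobian $I$ at the other points. The images of the points are distinct, and no pre-activation vanishes at them. The parameters can be chosen continuously under small changes of the $E_j$ within this class.*

**Proof.** *Rank-one factors.* For $E=E_j$, let $E^{(k)}$ consist of the first $k$ rows of $E$ and the last $K-k$ rows of $I$. Its determinant is a leading principal minor of $E$, so it is invertible. Thus $E$ is the ordered product of the $K$ matrices $E^{(k)}(E^{(k-1)})^{-1}$.

Each of these is an invertible matrix $I+v\lambda$, where $v$ is a vector and $\lambda$ is a linear functional. Both are supported outside $J$ and depend continuously on $E$. For $k\in J$ the factor is $I$, and we take $v=0$ and $\lambda=0$.

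*Two kinds of layer.* First move each $p_j$ to $\rho e_j$, with $\rho$ large and chosen below. Embed $\mathbb R^K$ in $\mathbb R^{K+1}$ by adding a coordinate $y_0=0$. Write a vector as $((y_j)_{j\in J},r)$, where $r$ collects all other coordinates, including $y_0$.

A *write* layer has linear functionals $\lambda_j$ and thresholds $t_j$. It leaves $r$ unchanged and sets
$$s_j=y_j-\frac{\lambda_j(r)}{1-\alpha}-t_j,\qquad y_j\mapsto y_j-(1-\alpha)(s_j)_+ .$$
A *read* layer has vectors $v_j$ and thresholds $t_j$. It sets
$$s_j=y_j-t_j,\qquad y_j\mapsto y_j-(1-\alpha)(s_j)_+,\qquad r\mapsto r+\sum_{j\in J}(s_j)_+v_j .$$

Both have width $K+1$, because $(1-\alpha)s_+=s+\phi(-s)$. Indeed, the new $y_j$ is $(y_j-s_j)-\phi(-s_j)$. Here $y_j-s_j$ is affine in $r$ for a write, and constant for a read. We use one unit for each $\phi(-s_j)$. The remaining units carry $r$ in a write, and carry $r+\sum_js_jv_j/(1-\alpha)$ in a read.

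At a point where all $s_i<0$, either layer is locally the identity. At a point where $s_j>0$ and all other $s_i<0$, the derivative fixes the other coordinates in $J$ and acts on tangent vectors by
$$\text{write: }(y_j,r)\mapsto(\alpha y_j+\lambda_j(r),\,r),\qquad\text{read: }(y_j,r)\mapsto(\alpha y_j,\,r+y_jv_j). \tag{8}$$

*The sequence of layers.* We perform the following steps simultaneously for all $j\in J$, and track their effect under (8). Let $x'$ denote the coordinates in $\{1,\dots,K\}\setminus J$. Consider a tangent vector with $(y_0,y_j)=(0,a)$.

1. Read with vector $e_0$, giving $(y_0,y_j)=(a,\alpha a)$. Then write with functional $-\alpha^2y_0$, giving $(a,0)$.
2. For each factor $I+v\lambda$ of $E_j$ in turn, use three layers.
   - Write with $\lambda$, so that $y_j=\lambda(x')$.
   - Read with $v$. This replaces $x'$ by $(I+v\lambda)x'$ and multiplies $y_j$ by $\alpha$.
   - Write with $-\alpha^2\lambda(I+v\lambda)^{-1}$, which returns $y_j$ to zero.
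3. Write with functional $y_0$, which restores $y_j=a$. Discard $y_0$.

These $3K+3$ layers apply $E_j$ to the tangent vector.

*Thresholds.* It remains to ensure that, in every layer, $s_j$ is positive at the image of $p_j$ and negative at the images of all other points. Choose $t_j$, layer by layer, so that $s_j=1$ at the current image of $p_j$.

Suppose the signs have been correct so far. Each layer has then displaced the image of $p_j$ by $-(1-\alpha)e_j$ or by $-(1-\alpha)e_j+v_j$, and has fixed the unselected points. These displacements do not depend on $\rho$. So, as $\rho\to\infty$, the image of $p_j$ is $\rho e_j+O(1)$, and $r=O(1)$ at every point. It follows that $t_j=\rho+O(1)$, and that $s_j=-\rho+O(1)$ at every other point.

There are finitely many layers, so one large $\rho$ makes all the signs correct and keeps the points distinct.

Under small changes of the $E_j$, vary only the functionals and vectors above. The signs of all pre-activations persist, and hence so does the computation of the Jacobians. ∎

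#### A.2.3. Assembling the Network

Let $m=\lfloor K/3\rfloor$. Split the coordinates into three consecutive blocks, each of size at least $m$. Block LDU factorization writes a regular matrix as
$$A=E_{21}E_{31}E_{32}\;E_{11}E_{22}E_{33}\;E_{23}E_{13}E_{12},$$
where $E_{ab}$ differs from the identity only in block $(a,b)$. The factors depend continuously on $A$. They are regular: six are unit triangular, and the block-diagonal product $E_{11}E_{22}E_{33}$ has the same leading principal minors as $A$. Each factor leaves at least one block of coordinates untouched.

Divide the points $je_1$ into $\lceil N/m\rceil$ batches of size at most $m$. For each batch, apply Lemma 4 nine times, taking the factors from right to left and choosing $J$ inside an untouched block. By the chain rule, the Jacobian at $je_1$ is now $A_j$. Finally, move all $N$ points to the origin.

Since $K\le3m+2$, we have $4m+3K+3\le22m$. The number of layers is therefore at most
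$$9\lceil N/m\rceil\cdot22m+4N\le202N+66K .$$

For nearby $(A_j')$, keep all moves and thresholds fixed and vary the factors. The images of the points vary continuously, and no pre-activation changes sign. The Jacobians are therefore the $A_j'$. ∎

### A.3. Proof of Theorem 1

#### A.3.1. Choosing the Matrices

Let $z$ have mean zero and identity covariance, and take $N$ non-zero values $z_1,\dots,z_N$. For Theorem 1, take $z$ uniform on the $N=d+1$ vertices of a centred regular simplex of radius $\sqrt d$.

After an arbitrarily small rotation of $z$, all the matrices $M+\Sigma^{1/2}z_j$ are regular. To see this, note that a leading principal minor is a non-zero polynomial that is affine in each entry, and is therefore harmonic. By the maximum principle it cannot vanish on the whole surface of an ellipsoid. Its value at $M+\Sigma^{1/2}Oz_j$ is thus a non-zero analytic function of $O$ in the connected group $SO(d)$. Almost every $O$ avoids the zeros of these finitely many functions.

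Let $u$ be a scalar standard Gaussian. Partition $\mathbb R$ into $N$ consecutive intervals whose Gaussian masses are the probabilities of the $z_j$, and put $z(u)=z_j$ on the $j$th. Choose a compact interval $I_j$ in the interior of each, so that $U_\delta=\bigcup_jI_j$ has mass at least $1-\delta$. For $\omega=(M',\Sigma')$, write $A_j(\omega)=M'+\Sigma'^{1/2}z_j$.

In all three constructions below, the first layer has $K+1$ units and carries $(x,u)$, with $u$ entering through the bias of a control unit. It suffices to verify (S1) and (S2).

#### A.3.2. Widths $K+1\le w<9K$

Apply Lemma 2 to the matrices $A_j(\omega_0)$, and let $g_\omega$ be its continuous variation with Jacobians $A_j(\omega)$. Choose $\eta>0$ so that no pre-activation of $g_{\omega_0}$ vanishes within distance $\eta R$ of any point $je_1$. Choose $\mathcal B$ so small that this remains true for $g_\omega$, and so that $|g_\omega(je_1)|\le\eta\varepsilon/2$. Neither choice involves $\delta$.

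Let $\gamma_\delta$ be continuous and piecewise linear, equal to $je_1$ on $I_j$, with $2(N-1)$ knots strictly inside the gaps between the intervals. Using Lemma 3, build
$$f(x)=\eta^{-1}g_\omega\big(\eta x+\gamma_\delta(u)\big).$$
This satisfies (S1). Take as control units the unit carrying $u$ and the units $y_i$ used to compute $\gamma_\delta$. Only biases and weights leaving these units depend on $\delta$, so (S2) holds.

The depth is at most $204N+66K$. For $N=K^2+1$ and $K\ge3$, this is at most $250K^2$. The hypotheses $Lw^2\ge CK^4$ and $w<9K$ give $L>250K^2$, so the construction fits.

#### A.3.3. Widths $w\ge9K$

Suppose $h(u)$ is continuous and non-zero on $U_\delta$. After multiplying $h$ by a large constant, (5) and (6) compute $1_{\{h(u)>0\}}y$ for bounded $y$. This takes one layer with $2(K+1)$ units, and no pre-activation vanishes. When $h$ is an affine combination of control units, the large constant affects only biases and weights leaving those units.

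Let $q=\lfloor w/(9K)\rfloor$. Divide the intervals, in order, into *stages* of $q^2$ intervals, and each stage into $q$ consecutive *groups* of $q$. Fill the last stage with dummy intervals on the right, assigned the zero matrix. Within a stage, let $A_{a,b}$ be the matrix of the $b$th interval of group $a$, and put $A_{a,0}=0$. Each stage takes two layers, which also carry $x$, $u$ and a running sum in $\mathbb R^K$.

*First layer.* Choose $s_0<\dots<s_q$ outside the intervals so that $(s_{a-1},s_a)$ contains exactly the intervals of group $a$. Compute
$$x_a=1_{\{u>s_a\}}\,x\qquad(0\le a\le q).$$
Also compute $(u-t)_+$ for $2q$ knots $t$, one just to the left and one just to the right of each group.

*Second layer.* Choose $t_{a,b}$ in the gap immediately to the left of the $b$th interval of group $a$, strictly between that group's two knots. Let $h_b(u)=u-t_{a,b}$ between the knots of group $a$. Extend $h_b$ linearly between groups, and as a constant beyond each outermost knot. Then $h_b$ is an affine combination of the positive parts computed above, and it is non-zero on $U_\delta$. Add to the running sum
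$$\sum_{b=1}^q1_{\{h_b(u)>0\}}\sum_{a=1}^q(A_{a,b}-A_{a,b-1})(x_{a-1}-x_a). \tag{9}$$

If $u$ lies in an interval of another stage, every difference $x_{a-1}-x_a$ is zero. If $u$ lies in interval $b'$ of group $a'$, then $x_{a-1}-x_a=1_{\{a=a'\}}x$, and $h_b(u)>0$ exactly when $b\le b'$. In that case (9) telescopes to $A_{a',b'}x$.

The final sum is therefore $Y_\omega(u)x$, which gives (S1). Taking as control units those that compute functions of $u$ alone gives (S2). The large constants can be chosen uniformly over $\mathcal B$, so the parameters are continuous in $\omega$.

The width used is at most
$$2K+1+2\big[(q+1)(K+1)+2q\big]\le9qK\le w .$$
For $L\ge4$ there is room for $\lfloor(L-2)/2\rfloor\ge L/5$ stages. Since $q\ge w/(18K)$, they hold at least $Lw^2/(1620K^2)\ge K^2+1$ intervals. This proves (a).

#### A.3.4. Depth Three

Choose $t_j$ strictly between $I_{j-1}$ and $I_j$. Using (5) as above, the second hidden layer and the output layer compute
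$$A_1(\omega)x+\sum_{j=2}^N1_{\{u>t_j\}}\big(A_j(\omega)-A_{j-1}(\omega)\big)x .$$
This takes at most $2(K+1)N$ units, and equals $Y_\omega(u)x$ for $u\in U_\delta$. Conditions (S1) and (S2) hold as before, which proves (b). ∎

### A.4. Proof of Theorem 2

**(a)** Fix an integer $k\ge1$. For a scalar $t$, define
$$v_0=t,\qquad s_r=\operatorname{sign}(v_{r-1}),\qquad v_r=v_{r-1}-k2^{-r}s_r,\qquad\zeta(t)=\sum_{r=1}^kk2^{-r}s_r .$$
The function $\zeta$ is odd and takes finitely many values. We have $|\zeta(t)-t|\le k2^{-k}$ for $|t|\le k$, and $|\zeta(t)-t|\le|t|$ otherwise. For standard Gaussian $t$, the error $\epsilon_k=\|\zeta(t)-t\|_{L^2}$ therefore decays exponentially in $k$.

Take $u\sim\mathcal N(0,I_d)$, and let $z(u)$ have coordinates $\zeta(u_i)/\|\zeta\|_{L^2}$. It is bounded, with mean zero and identity covariance, and $\|z(u)-u\|_{L^2}\le2K\epsilon_k$. This is at most $\varepsilon/2$ for some $k=O(\log(K/\varepsilon))$.

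Let $B_i$ be the $i$th column of $\Sigma'^{1/2}/\|\zeta\|_{L^2}$, viewed as a $K\times K$ matrix. Then
$$Y_\omega(u)x=M'x+\sum_{i=1}^d\sum_{r=1}^kk2^{-r}\big(2\cdot1_{\{v_{r-1}(u_i)>0\}}-1\big)B_ix .$$
Choose a compact $U_\delta$ of mass at least $1-\delta$ on which all $|v_{r-1}(u_i)|$ exceed some $\kappa>0$. For $|v|>\kappa$,
$$\operatorname{sign}v=\frac{(v+\kappa)_+-(v-\kappa)_+}{\kappa}-1 .$$

Carry $x$ and a running sum throughout. For each $i$, one layer loads $u_i$ through the bias of a control unit. Each of the next $k$ layers carries $v_{r-1}$, computes $s_r$ in control units, and adds one term to the sum using (5).

This takes $d(k+1)$ layers of width at most $2K+1+2(K+3)\le7K$. Conditions (S1) and (S2) hold as in A.3.3. Apply Lemma 1 with a tolerance at most $\varepsilon$ and small enough that $\|\Sigma^{-1/2}(P-Y_{\omega_0})\|_{L^2}\le\varepsilon/2$.

**(b)** Let $Y\sim\nu$. Replace $\Sigma^{-1/2}(Y-M)$ by its conditional expectation on a sufficiently fine finite partition. Add an independent uniform sign times a small vector, chosen so that no resulting value is zero. Then multiply by the inverse square root of the covariance, which is close to the identity.

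The result $z$ takes finitely many non-zero values, has mean zero and identity covariance, and is as close as we wish to $\Sigma^{-1/2}(Y-M)$ in $L^2$. Apply A.3.1, the construction of A.3.2, and Lemma 1 to this $z$. ∎

### A.5. Proof of Theorem 3

#### A.5.1. Depth and Size

At depth one the covariance is diagonal. At depth two, $P=\sum_iv_ih_i^\top$, where $v_i$ is column $i$ of $W_2$ and $h_i^\top$ is row $i$ of $D_1W_1$. These vectors are mutually independent, because $h_i$ depends only on the parameters entering unit $i$. Both sides of (4) therefore equal
$$\sum_i\Big(\mathbb E[v_{i1}v_{i2}]\,\mathbb E[h_{i1}h_{i2}]-\mathbb Ev_{i1}\,\mathbb Ev_{i2}\,\mathbb Eh_{i1}\,\mathbb Eh_{i2}\Big).$$
The positive definite matrix $I_d+\operatorname{vec}(I)\operatorname{vec}(I)^\top$ violates (4). This proves (a).

If a hidden layer has fewer than $K$ units, then $P$ is always singular, so $|P-I|\ge1$. This excludes the targets with $M=I$ and $\operatorname{tr}\Sigma<1$, and proves the first claim of (c).

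With $n$ weights and biases, the moments are a smooth function on an open subset of $\mathbb R^{2n}$. The image has measure zero unless $2n\ge d+d(d+1)/2$. Completeness therefore forces $n>K^4/4$. At width $w\ge K\ge3$ we have $n\le Lw(w+1)\le\frac43Lw^2$, which proves (b).

#### A.5.2. Width Exactly $K$

**Lemma 5.** *Let $G$ be a standard Gaussian vector of fixed dimension, let $p_k$ be polynomials of bounded degree, and let $\Omega_k$ be events with $\liminf_k\Pr(\Omega_k)>0$. If $p_k(G)1_{\Omega_k}\to0$ in probability, then the coefficients of $p_k$ tend to zero.*

**Proof.** Otherwise, along a subsequence the coefficient norms are bounded below, and the normalized polynomials converge to some $p\ne0$. Then $p(G)1_{\Omega_k}\to0$ in probability. Since $p(G)\ne0$ almost surely, this forces $\Pr(\Omega_k)\to0$ along the subsequence, a contradiction. ∎

Suppose that an architecture of width $K$ is complete. Fix a mean $M$ and an orthogonal matrix $A$, both specified below. For each $k\ge1$, take a mean-field distribution giving mean $M$ and covariance
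$$\operatorname{vec}(A)\operatorname{vec}(A)^\top+I_d/k .$$
Realize its parameters as $\mu_{k,i}+\sigma_{k,i}G_i$, using one standard Gaussian vector $G$ for all $k$. Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto $A^\perp$, and write
$$P_k=M+\tau_kA+Z_k,\qquad Z_k=\Pi(P_k-M).$$
Then
$$\mathbb E\tau_k=0,\qquad\mathbb E\tau_k^2\to1,\qquad\mathbb E|Z_k|^2\to0. \tag{10}$$

For a pattern $s$, let $Q_{s,k}$ be the product (1) with that pattern held fixed. It is a polynomial in $G$ of degree at most $L$. Pass to a subsequence along which the probability of each pattern converges. Call $s$ *persistent* if its limiting probability is positive.

For persistent $s$, (10) and Lemma 5 give $\Pi(Q_{s,k}-M)\to0$ coefficientwise. Each derivative $\partial Q_{s,k}/\partial G_i$ has rank at most one. Any matrix $X$ of rank at most one satisfies $|\langle X,A\rangle|\le|X|$. As $|A|^2=K$, this gives
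$$|\Pi X|^2\ge(1-1/K)\,|X|^2 .$$
Hence all first derivatives of $Q_{s,k}$ tend to zero in $L^2$, and its non-constant coefficients tend to zero.

It follows that $Q_{s,k}-M-c_{s,k}A\to0$ coefficientwise, for some scalars $c_{s,k}$. These are bounded, because $s$ is persistent and $\mathbb E\tau_k^2$ is bounded. Along a further subsequence,
$$Q_{s,k}\to M+c_sA\quad\text{coefficientwise, for every persistent }s. \tag{11}$$

Thus $\tau_k$ converges in law to a variable supported on the numbers $c_s$. If the $\tau_k^2$ are uniformly integrable, then by (10) this limit has mean zero and variance one, so the $c_s$ must take both signs. In each case below we prove uniform integrability and show that both signs cannot occur.

**ReLU, $K$ even.** Take $M=I$, and take $A$ orthogonal and skew-symmetric. All singular values of $I+\tau A$ equal $\sqrt{1+\tau^2}$. If any unit is off, then $P_k$ is singular, and so $|Z_k|^2\ge1+\tau_k^2$. By (10), the only persistent pattern is the one, $s$, with every unit on. There is therefore only one value $c_s$.

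On every pattern we have
$$\tau_k^2\le|Z_k|^2+|Q_{s,k}-M|^2 .$$
The right side is uniformly integrable by (10) and (11). This is a contradiction.

**Leaky ReLU, $K$ odd.** Take $M=0$ and $A=I$. All weight matrices are square, so we may put $\Delta_k=\prod_l\det W_l$. Then $\det Q_{s,k}=\alpha^{n_s}\Delta_k$, where $n_s$ counts the entries of the pattern $s$ that equal $\alpha$.

By (11), $\Delta_k\to\alpha^{-n_s}c_s^K$ coefficientwise for every persistent $s$. The left side does not depend on $s$. Since $K$ is odd, no two of the $c_s$ have opposite signs.

The least singular value of $P_k$ is at least $|\tau_k|-|Z_k|$, and at most $|\det P_k|^{1/K}\le|\Delta_k|^{1/K}$. Hence
$$|\tau_k|\le|Z_k|+|\Delta_k|^{1/K}.$$
The polynomials $\Delta_k$ have bounded degree and bounded coefficients. Together with (10), this makes the $\tau_k^2$ uniformly integrable. This is again a contradiction, and (c) is proved. ∎
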